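# When Randomly Initialized K-Subspaces Recovers High-Dimensional Gaussian Task Subspaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-subspace meta-learning lets each task select its best subspace and updates only the selected one. We analyze the alternating form of this rule, the K-subspaces algorithm, from a uniformly random initialization. Task models are Gaussian on $K$ subspaces of dimension $m$ in $\mathbb R^d$. The learner keeps $R$ subspaces and draws a fresh batch of polynomial size in each iteration. Here $K$ and $R$ are fixed and $m\to\infty$.

For $K$ random, equally weighted subspaces with $(1+c)m\le d\le m^{2-c}$, we find the exact limiting probability of recovery. The algorithm either recovers every subspace in two iterations or stays suboptimal for polynomially many, and the transition occurs at $R\asymp K^2$. For $d\gg m^2$, $R=K^{1+o(1)}$ suffices. We also prove two-iteration recovery for deterministic subspaces under an eigengap and a gradient non-degeneracy condition. That result extends to linear regression tasks with only $m^{1/2+c}$ examples each.

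## 1 INTRODUCTION

A learner that has seen many related tasks should need few examples for the next one. When the tasks form several groups, one shared model is too rigid. MUSML (Anonymous) therefore keeps several subspaces of task models. The base learner selects one using the training set of a task, and the meta-learner improves it using the validation set.

The analysis of MUSML concerns stationary points. It assumes a margin in the selection step, and its rate depends on how often each subspace is selected. This leaves the main question open: *does hard selection find the task subspaces?* A random start looks unpromising. In high dimension, every group initially spreads almost evenly over all learned subspaces, so all of them are fitted to nearly the same distribution.

We show that this near-collapse is what allows the method to work. After one iteration, the learned subspaces are small perturbations of the best single subspace. Hard selection ignores the size of these perturbations and responds only to their directions. The second selection therefore sends *all* tasks of a group to one subspace, according to an explicit Gaussian law. Recovery fails only if two groups choose the same subspace.

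Our contributions, for Gaussian task models, fresh batches, fixed $K,R$ and $m\to\infty$, are as follows:

(i) For deterministic subspaces with a pooled eigengap and non-degenerate group gradients, we prove recovery in two iterations, with failure probability polynomially small in $R$. The subspaces may intersect or meet at small angles. Two groups need no spare subspace.

(ii) We prove the same guarantee for few-shot linear regression with far fewer than $m$ examples per task, with exact recovery replaced by vanishing error.

(iii) For random subspaces with $(1+c)m\le d\le m^{2-c}$, we compute the limiting success probability and show that order $K^2$ learned subspaces are necessary and sufficient. Recursive bisection ends with exactly $K$. For $d\gg m^2$, the plain algorithm needs only $K^{1+o(1)}$.

Our meta-learner performs a full principal component update. We do not analyze the stochastic gradient update of MUSML or nonlinear models.

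**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}X^\top Y$. The *top projector* of a symmetric matrix projects onto its $m$ leading eigenvectors. Implicit constants may depend on all fixed parameters. "With high probability" means with probability tending to one, and $O_P,o_P$ denote orders in probability.

## 2 RELATED WORK

K-subspaces goes back to Bradley & Mangasarian (2000) and Tseng (2000). The closest result is that of Wang et al. (2022), who prove local convergence and supply a spectral initialization that already clusters most points correctly. Lipor et al. (2021) use random initializations, but their guarantee concerns an ensemble of many runs. Unions of subspaces can also be clustered by other methods (Soltanolkotabi & Candès, 2012; Heckel & Bölcskei, 2015), and moment methods handle shared subspaces and mixed regression in meta-learning (Kong et al., 2020; Tripuraneni et al., 2021). We know of no earlier recovery guarantee for a single run of K-subspaces from a data-independent random start.

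Spare components are known to help EM on separated spherical Gaussians when it is initialized at data points (Dasgupta & Schulman, 2007; Zhou et al., 2025). Here all groups have mean zero. For hard selection among general models, Ghosh et al. (2020) require a warm start. Sattler et al. (2021) explicitly split clients by their gradient directions at a pooled stationary point. Our analysis shows that K-subspaces makes a related comparison implicitly.

## 3 METHODOLOGY

### 3.1 PROBLEM FORMULATION

A task belongs to the hidden group $k\in[K]$ with probability $\pi_k>0$. Its model is $w=S_kv$, where $S_k\in\mathbb R^{d\times m}$ and $v\sim\mathcal N(0,I_m)$. Let $\mathbb S_k$ be the range of $S_k$, and put
$$B_k=S_kS_k^\top,\qquad A=\sum_k\pi_kB_k .$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A$. Its top projector $P$ gives the best single subspace.

Each task provides a vector $x$ for selection and an unbiased estimate $\widehat W$ of $ww^\top$ for the update. We consider two settings.

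* **Observed models.** Here $x=w$ and $\widehat W=ww^\top$.
* **Few-shot regression.** An example is $(\phi,y)$ with $\phi\sim\mathcal N(0,I_d)$ and $y=\langle w,\phi\rangle+\mathcal N(0,\varsigma^2m)$, for a fixed $\varsigma\ge0$. From $N$ training examples $(\Phi,\mathbf y)$ we form $x=\Phi^\top\mathbf y/\|\mathbf y\|$. From two validation examples we form $\widehat W=yy'(\phi\phi'^\top+\phi'\phi^\top)/2$.

### 3.2 LEARNING WITH HARD SELECTION

**Algorithm 1** K-subspaces with $R$ subspaces.

1. Draw independent, uniformly random rank-$m$ projectors $Q_1,\dots,Q_R$.
2. In each iteration, sample $n$ new tasks.
   * *Base learner:* assign each task to $\arg\max_r x^\top Q_rx$.
   * *Meta-learner:* let $C_r$ be $1/n$ times the sum of $\widehat W$ over the tasks assigned to $r$, and replace $Q_r$ by the top projector of $C_r$. If no task is assigned to $r$, keep $Q_r$.

For observed models this is the usual K-subspaces iteration. In few-shot regression, the base learner selects the subspace in which the training loss decreases fastest from zero.

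We say that the algorithm *recovers* if every $\mathbb S_k$ is among the learned subspaces. This is meant exactly for observed models, and up to a largest principal angle $o(1)$ in few-shot regression.

### 3.3 THEORETICAL ANALYSIS

**Assumption 1.** The integers $K,R\ge2$, the weights $\pi_k$ and constants $c,C>0$ are fixed, and $m\to\infty$. Moreover:

(i) $(1+c)m\le d\le m^C$.

(ii) The singular values of each $S_k$ are bounded above and away from zero, and $\operatorname{tr}B_k/m\to1$.

(iii) For observed models, $m^3\le n\le m^C$. For few-shot regression, $md^4\le n\le m^C$ and $m^{1/2+c}\le N\le m$.

Let $G_k=(I-P)B_kP$. Up to a constant, this is the gradient at $P$ of the objective of group $k$. In an eigenbasis of $A$, define the symmetric matrix $Y_k$ by
$$(Y_k)_{ij}=\frac{(B_k)_{ij}}{\lambda_i-\lambda_j}\qquad(i\le m<j),$$
with zero diagonal blocks. Write $\widetilde B_k=B_k-(\operatorname{tr}B_k/d)I$.

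**Assumption 2.**

(i) $\lambda_m-\lambda_{m+1}\ge c$.

(ii) $\|G_k\|_F^2\ge cm$, and the matrices $G_k/\|G_k\|_F$ are at pairwise Frobenius distance at least $c$.

(iii) The limits $M_{kl}=\lim\langle Y_k,B_l\rangle/m$ and $V_{kl}=\lim\langle\widetilde B_k,\widetilde B_l\rangle/m$ exist.

Part (ii) says that every group pulls on the shared subspace and that no two pull in the same direction. Part (iii) always holds along a subsequence.

Put $\Gamma=M\operatorname{diag}(\pi)V\operatorname{diag}(\pi)M$. Let $Z\in\mathbb R^{K\times R}$ have independent $\mathcal N(0,\Gamma)$ columns.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold in both settings.*

*(i) With high probability, the second iteration assigns all tasks of group $k$ to one index $r_k$, for every $k$. Moreover, $(r_k)_k$ converges in distribution to $(\arg\max_rZ_{kr})_k$.*

*(ii) Let $\rho=\max\{0,\max_{k\ne l}\Gamma_{kl}/\sqrt{\Gamma_{kk}\Gamma_{ll}}\}$. Then $\rho<1$ and*
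$$\liminf_{m\to\infty}\ \Pr(\text{recovery after two iterations})\ \ge\ 1-K^2R^{-(1-\rho)/(1+\rho)} .$$

*(iii) If $K=2$, this probability tends to one for every $R\ge2$.*

Two examples illustrate Assumption 2.

*Two subspaces.* Take orthonormal bases with principal angles $\theta_i$. Decomposing into principal planes shows that the eigengap is $\min_i(1-4\pi_1\pi_2\sin^2\theta_i)^{1/2}$ and that $\|G_1\|_F^2\ge\frac14\pi_2^2\sum_i\sin^22\theta_i$. Also $\pi_1G_1=-\pi_2G_2$. It therefore suffices that $\sum_i\sin^22\theta_i\gtrsim m$, and that either $\pi_1\ne\pi_2$ or the angles stay away from $90^\circ$. The subspaces may share 99% of their dimensions.

*A shared component.* Let $S_k=\cos\theta\,O_0+\sin\theta\,O_k$ with equal weights, where $[O_0,\dots,O_K]$ has orthonormal columns. The eigengap is $\cos^2\theta$, and the gradients form a regular simplex. By symmetry $\rho=0$, however small the fixed angle $\theta\in(0,\pi/2)$ is.

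Random subspaces have no eigengap of constant size, and they require a separate argument. Let $p(K,R)$ be the probability that the rows of $Z$ attain their maxima in $K$ different columns when $\Gamma=I-\mathbf 1\mathbf 1^\top/K$.

**Theorem 2.** *Consider observed models with $\pi_k=1/K$, where all entries of $S_1,\dots,S_K$ are independent $\mathcal N(0,1/d)$ variables. Let $K,R,d,n$ be as in Assumption 1.*

*(i) If $d\le m^{2-c}$, the probability of recovery after two iterations tends to $p(K,R)$. With probability tending to $1-p(K,R)$, the loss $\mathbb E\min_r\|w-Q_rw\|^2$ instead remains $\Omega(m)$ after every iteration from $2$ to $m^C$.*

*(ii) We have $p(K,R)\ge1-K^2/R$. Conversely, $p(K,R)\to0$ if $K\to\infty$ and $R=o(K^2)$.*

*(iii) If $d/m^2\to\infty$, the probability of failure after two iterations is at most*
$$K/R+K\exp\!\big(-(R/K)\,e^{-C_0\sqrt{\log K}}\big)+o(1),$$
*where $C_0$ is an absolute constant.*

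In Theorem 1 and Theorem 2(i), the selection margin is thus produced by the algorithm itself. Balanced use of the subspaces fails: at most $K$ of them are selected in the second iteration. The spare subspaces serve to make collisions between groups unlikely.

### 3.4 A PRACTICAL IMPLEMENTATION

Recursive bisection removes the need for spare subspaces. At each node of a tree, draw $n$ tasks that reach the node. If they span $m$ dimensions, output their span. Otherwise run one iteration of Algorithm 1 with $R=2$, freeze the two projectors, and use hard selection to route later tasks to two children.

**Corollary 3.** *In the setting of Theorem 2(i), with high probability this procedure makes $K-1$ splits and outputs exactly $\mathbb S_1,\dots,\mathbb S_K$. It does not need to know $K$.*

All proofs are in the Appendix.

## 4 CONCLUSION

In the Gaussian models studied here, hard selection can find the task subspaces from a random start in two iterations. For random subspaces with $d\le m^{2-c}$, its only obstruction is a collision between groups, whose probability we computed. Explicit rates for growing $K$, reuse of one batch, gradient-based meta-updates and the regime $d\approx m^2$ remain open.

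## REFERENCES

Anonymous. Multi-subspace structured meta-learning. Manuscript under double-blind review.

A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau, and J. Yin. Isotropic local laws for sample covariance and generalized Wigner matrices. *Electronic Journal of Probability*, 2014.

P. Bradley and O. Mangasarian. k-plane clustering. *Journal of Global Optimization*, 2000.

S. Dasgupta and L. Schulman. A probabilistic analysis of EM for mixtures of separated, spherical Gaussians. *JMLR*, 2007.

C. Davis and W. Kahan. The rotation of eigenvectors by a perturbation III. *SIAM Journal on Numerical Analysis*, 1970.

A. Ghosh, J. Chung, D. Yin, and K. Ramchandran. An efficient framework for clustered federated learning. *NeurIPS*, 2020.

R. Heckel and H. Bölcskei. Robust subspace clustering via thresholding. *IEEE Transactions on Information Theory*, 2015.

W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh. Meta-learning for mixed linear regression. *ICML*, 2020.

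J. Lipor, D. Hong, Y. S. Tan, and L. Balzano. Subspace clustering using ensembles of K-subspaces. *Information and Inference*, 2021.

E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.

C. Müller. *Spherical Harmonics*. Springer, 1966.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.

F. Sattler, K.-R. Müller, and W. Samek. Clustered federated learning. *IEEE TNNLS*, 2021.

M. Soltanolkotabi and E. Candès. A geometric analysis of subspace clustering with outliers. *Annals of Statistics*, 2012.

N. Tripuraneni, C. Jin, and M. Jordan. Provable meta-learning of linear representations. *ICML*, 2021.

P. Tseng. Nearest q-flat to m points. *Journal of Optimization Theory and Applications*, 2000.

R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

P. Wang, H. Liu, A. M.-C. So, and L. Balzano. Convergence and recovery guarantees of the K-subspaces method for subspace clustering. *ICML*, 2022.

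M. Zhou, W. Xu, M. Fazel, and S. Du. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584, 2025.

## A APPENDIX: THE FIRST TWO ITERATIONS

We use three standard facts (Vershynin, 2018; Meckes, 2019).

* **(F1)** The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$.
* **(F2)** For a standard Gaussian vector $z$ and fixed $X$, the variable $z^\top Xz-\operatorname{tr}X$ has $L^p$ norm $O_p(\|X\|_F)$. Its absolute value exceeds $\|X\|_F\log^2m$ with probability $e^{-\Omega(\log^2m)}$.
* **(F3)** A function of a uniform element of $SO(a)$ that is $1$-Lipschitz in Frobenius norm is sub-Gaussian about its mean, with variance proxy $O(1/a)$.

### A.1 RANDOM PROJECTORS

For the initial projectors define
$$H_r=\frac{Q_r-(m/d)I}{\beta},\qquad\beta^2=\frac{2m(d-m)}{d^2(d+2)},\qquad\widehat H_r=H_r-\frac1R\sum_sH_s .$$
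For a unit vector $\theta$, the variable $h_r(\theta)=\theta^\top H_r\theta$ is a standardized $\mathrm{Beta}(m/2,(d-m)/2)$ variable.

**Lemma 4.** *There is a number $b$, converging to a positive constant, such that*
$$R\,\mathbf 1\{r=\arg\max_sh_s(\theta)\}=1+b\,\theta^\top\widehat H_r\theta+e_r(\theta),$$
*where $|\mathbb E\,e_r(\theta)e_r(\theta')|\lesssim\langle\theta,\theta'\rangle^4+d^{-2}$. Moreover, for symmetric $X,X'$,*
$$\mathbb E\langle X,H_r\rangle\langle X',H_r\rangle=\frac{d\langle X,X'\rangle-\operatorname{tr}X\operatorname{tr}X'}{d-1}.\tag{1}$$

*Proof.* Let $p_j$ be the orthonormal polynomials for the law of $h_r(\theta)$. Average any polynomial in $\theta$ of degree below $2j$ over the orthogonal maps commuting with $Q_r$. On the sphere, the result is a polynomial in $h_r$ of degree below $j$. Hence $p_j(h_r(\cdot))$ is a spherical harmonic of degree $2j$.

Put $t=\langle\theta,\theta'\rangle$. The Funk–Hecke and Laplace formulas (Müller, 1966) give
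$$\mathbb E\,p_j(h_r(\theta))p_{j'}(h_r(\theta'))=\mathbf 1\{j=j'\}\psi_j(t),\qquad\psi_j(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\xi\big)^{2j},$$
where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The case $j=1$ and bilinearity give (1).

Expand the indicator in the basis $\prod_sp_{j_s}(h_s)$. Its mean is $1/R$. With $\mu=\mathbb E\max_sh_s$, symmetry shows that the coefficient of $h_r$ is $\mu/R$ and that of each other $h_s$ is $-\mu/(R(R-1))$. Thus $b=\mu R/(R-1)$. The $h_s$ are asymptotically normal with unit variance, so $\mu$ has a positive limit.

The remainder has second moment at most $R$ and contains only terms with $\sum_sj_s\ge2$. Let $\zeta=t^2+(1-t^2)\xi^2\in[0,1]$. For these terms, Hölder's inequality gives
$$\prod_s|\psi_{j_s}(t)|\le\mathbb E\zeta^{\sum_sj_s}\le\mathbb E\zeta^2\lesssim t^4+d^{-2}.\qquad\square$$

**Lemma 5.** *Let $g_{kr}=\langle B_k,H_r\rangle/\sqrt m$. If the limit $V$ exists, then $(g_{kr})_k$ converges in distribution to $\mathcal N(0,V)$. Moreover, $\|B_kH_rB_k\|=O_P(\sqrt m)$.*

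*Proof.* Pass to a subsequence on which $m/d\to\alpha<1$. Write a $d\times m$ standard Gaussian matrix as $\Omega=UW^{1/2}$ with $W=\Omega^\top\Omega$. Then $U$ and $W$ are independent, and we may take $Q_r=UU^\top$.

Let $B$ be a fixed linear combination of the $\widetilde B_k$, with $\|B\|_F^2/m\to v$. Put $X=U^\top BU$. Then
$$\tfrac1m\langle B,\Omega\Omega^\top\rangle=\tfrac dm\langle B,Q_r\rangle+\tfrac1m\langle X,W-dI\rangle .$$
The left side is a sum of $m$ i.i.d. terms of bounded kurtosis, and it converges to $\mathcal N(0,2v)$. Given $U$, the last term is a sum of $d$ such terms, with total variance $2d\|X\|_F^2/m^2$.

Since $\mathbb E\|X\|_F^2=(1+o(1))m^2\|B\|_F^2/d^2$, this variance converges in probability to $2\alpha v$. Here we use (F3) if $\alpha v>0$ and Markov's inequality otherwise. Taking characteristic functions conditionally on $U$ shows that $\frac dm\langle B,Q_r\rangle$ converges to $\mathcal N(0,2(1-\alpha)v)$. Rescaling proves the first claim.

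By (F1), with high probability $Q_r\preceq O(1/d)\,\Omega\Omega^\top$ and $\|B_k\Omega\|\lesssim\sqrt m$. This proves the second claim. $\square$

### A.2 THE FIRST UPDATE

For observed models set $L=N=m$. For few-shot regression set $L=d$. Let $\Delta_r=RC_r-A$ in the first iteration.

**Lemma 6.** *There are numbers $\eta\asymp N/(mL)$ and $\eta_k=(1+o(1))\eta$ such that*
$$\Delta_r=b\sum_k\pi_k\eta_k\big(\langle B_k,\widehat H_r\rangle B_k+2B_k\widehat H_rB_k\big)+E_r,\qquad\|E_r\|_F=O_P(\sqrt m/L).\tag{2}$$
*In particular, $\|\Delta_r\|=O_P(\sqrt m/L)$ and $\|\Delta_r\|_F=O_P(\eta m)$.*

*Proof.* In few-shot regression put $\nu^2=\|w\|^2+\varsigma^2m$. Conditioning the features on the labels gives
$$x=\frac{\|\mathbf y\|}{\nu^2}w+\Big(I-\frac{ww^\top}{\nu^2}\Big)^{1/2}z=z+\kappa w,\qquad\Big|\kappa-\frac{\|\mathbf y\|}{\nu^2}\Big|\le\frac{|\langle w,z\rangle|}{\|w\|^2}.\tag{3}$$
Here $z$ is standard Gaussian and independent of $(w,\mathbf y)$, and $\|\mathbf y\|^2/\nu^2\sim\chi_N^2$. For traceless $H$ it follows that
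$$\mathbb E[x^\top Hx\mid w]=\omega(w)\,w^\top Hw,\qquad\omega(w)=(N-1)/\nu^2 .$$
For observed models this holds with $\omega=1$.

For a task in group $k$, let $\ell_k=\mathbb E[\|x\|^2\mid k]\asymp L$, and let $\omega_k$ be the value of $\omega$ at $\|w\|^2=\operatorname{tr}B_k$. Put
$$\eta_k=\omega_k/\ell_k,\qquad\theta=x/\|x\|,\qquad u=1-\|x\|^2/\ell_k,\qquad\tilde u=\omega(w)/\omega_k-1 .$$
The $\eta_k$ agree up to factors $1+o(1)$. Let primes denote an independent task. By (3), (F2) and the negative moments of $\chi^2$ variables, the following hold in every fixed $L^p$ norm:
$$\langle\theta,\theta'\rangle,\ u=O(L^{-1/2}),\qquad\tilde u=O(m^{-1/2}),\qquad\langle w,w'\rangle=O(\sqrt m).\tag{4}$$

Apply Lemma 4 to the expectation of $RC_r$ over tasks, and use $\theta^\top H\theta=x^\top Hx/\ell_k+u\,\theta^\top H\theta$. Isserlis' formula,
$$\mathbb E[ww^\top(w^\top Hw)\mid k]=\langle B_k,H\rangle B_k+2B_kHB_k,$$
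gives the main term of (2). Three terms of the form $\mathbb E_{\rm task}[ww^\top f]$ remain, with
$$f=e_r(\theta),\qquad f=bu\,\theta^\top\widehat H_r\theta,\qquad f=b\eta_k\tilde u\,w^\top\widehat H_rw .$$
Each satisfies
$$\mathbb E_{\rm init}\big\|\mathbb E_{\rm task}[ww^\top f]\big\|_F^2=\mathbb E\big[\langle w,w'\rangle^2\,\mathbb E_{\rm init}ff'\big].$$
By Lemma 4, (4) and $\eta_k\lesssim1/L$, the kernel $\mathbb E_{\rm init}ff'$ has $L^2$ norm $O(L^{-2})$ in all three cases. The last display is therefore $O(m/L^2)$.

The sampling error has mean squared Frobenius norm $O(m^2/n)$ for observed models and $O(m^2d^2/n)$ for few-shot regression. Both are $O(m/L^2)$. The final two bounds follow from Lemma 5, because the main term has rank at most $Km$. $\square$

### A.3 THE SECOND SELECTION

From now on, $Q_r$ denotes the projector after the first update, and $D_r=Q_r-P$.

**Lemma 7.** *Suppose that $V$ exists. Let symmetric matrices $Y_k$ and a number $\sigma>0$, depending only on the bases and weights, satisfy $\langle Y_k,B_l\rangle/(m\sigma)\to M_{kl}$. Put $s=\eta\sigma m^{3/2}$ and assume:*

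*(a) $\|Y_k\|_F=o(\sigma N)$;*

*(b) $\langle B_k,D_r\rangle=\langle Y_k,\Delta_r\rangle+o_P(s)$;*

*(c) $(m/N)\|D_r\|_F\log^2m=o_P(s)$.*

*If $\Gamma=M\operatorname{diag}(\pi)V\operatorname{diag}(\pi)M^\top$ has positive diagonal, then the conclusion of Theorem 1(i) holds. On the event that the $r_k$ are distinct, the second update recovers with high probability.*

*Proof.* Since $\sqrt m/L\asymp\eta m^{3/2}/N$, condition (a) gives $\langle Y_k,E_r\rangle=o_P(s)$. By (1),
$$\eta\langle Y_k,B_l\widehat H_rB_l\rangle=O_P(\eta\|Y_k\|_F)=o_P(s).$$
Let $\bar g_l$ be the average of $g_{lr}$ over $r$. Then (2) and (b) give
$$\langle B_k,D_r\rangle/s=b\sum_lM_{kl}\pi_l(g_{lr}-\bar g_l)+o_P(1).\tag{5}$$
By Lemma 5, this array converges to $bZ$ with its row means subtracted. Each row of the limit has a unique maximum almost surely.

The second batch is independent of the $D_r$, and $\operatorname{tr}D_r=0$. In few-shot regression, (3) shows that $\kappa^2\asymp N/m$ for all tasks in the batch, with high probability. For observed models set $\kappa=1$. By (F2) and a union bound, every task of group $k$ in the batch satisfies
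$$x^\top D_rx/\kappa^2=\langle B_k,D_r\rangle+O\big((m/N)\|D_r\|_F\log^2m\big).$$
The error is $o_P(s)$ by (c), and $x^\top Px$ does not depend on $r$. Hence all these tasks select the maximizer of row $k$ in (5).

If the $r_k$ are distinct, then $C_{r_k}$ is formed from exactly the tasks of group $k$. Observed models from this group span $\mathbb S_k$. In few-shot regression, $\|C_{r_k}-\pi_kB_k\|_F=O_P(md/\sqrt n)=o_P(1)$, and the sine theorem of Davis & Kahan (1970) applies. $\square$

## B PROOF OF THEOREM 1

*Proof.* (i) We apply Lemma 7 with $\sigma=1$. Condition (a) holds because $\|Y_k\|_F\lesssim\sqrt m$.

The matrix $A$ has a constant eigengap and $\|\Delta_r\|=o_P(1)$. Expanding the resolvent in the contour integral for $Q_r$ gives
$$D_r=\mathcal D(\Delta_r)+F_r,\qquad\|F_r\|_F\lesssim\|\Delta_r\|\,\|\Delta_r\|_F=o_P(\eta m).$$
Here $\mathcal D(\Delta)$ is symmetric, with entries $\Delta_{ij}/(\lambda_i-\lambda_j)$ for $i\le m<j$ and zero diagonal blocks. Since $\langle B_k,\mathcal D(\Delta)\rangle=\langle Y_k,\Delta\rangle$ and $\|B_k\|_F\lesssim\sqrt m$, condition (b) follows. Also $\|D_r\|_F=O_P(\eta m)$, which gives (c).

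It remains to examine $\Gamma$. For $a\in\mathbb R^K$ let $X=\sum_l\pi_l(Ma)_l\widetilde B_l$. The $Y_k$ are traceless, so
$$\frac{\|X\|_F^2}m\to a^\top\Gamma a,\qquad\frac1m\Big\langle\sum_ka_kY_k,X\Big\rangle\to\sum_l\pi_l(Ma)_l^2 .$$
By Cauchy–Schwarz, $\Gamma a=0$ implies $Ma=0$. Since $\lambda_i-\lambda_j\asymp1$ for $i\le m<j$, this in turn implies $\|\sum_ka_kG_k\|_F^2=o(m)$. Assumption 2(ii) therefore excludes both $\Gamma_{kk}=0$ and a correlation equal to one. This proves (i) and $\rho<1$.

(ii) Let $\zeta_1,\zeta_2$ be standard Gaussians with correlation at most $\rho$, and put $q=2/(1+\rho)\le2$. Slepian's inequality and Gaussian hypercontractivity (O'Donnell, 2014) give
$$\Pr(\zeta_1\ge t,\ \zeta_2\ge t)\le\Pr(\zeta_1\ge t)^q .$$
Standardize two rows of $Z$, and condition on their entries $\zeta_1,\zeta_2$ in one column. Each other column lies below these entries with probability at most $\Pr(\mathcal N(0,1)\le\min(\zeta_1,\zeta_2))$.

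Let $T$ be the maximum of $R-1$ independent standard Gaussians. Its Gaussian tail probability $U$ is the minimum of $R-1$ uniform variables. The two rows therefore have the same maximizer with probability at most
$$R\Pr(\min(\zeta_1,\zeta_2)\ge T)\le R\,\mathbb EU^q\le R\Big(\frac2{R(R+1)}\Big)^{q/2}\le2R^{1-q}.\tag{6}$$
Sum over pairs of groups and apply Lemma 7.

(iii) We have $\sum_k\pi_kY_k=0$, so $\sum_k\pi_kZ_{kr}=0$ for every $r$. Consequently, no column is the strict maximizer of all rows. For $K=2$ this excludes a collision. $\square$

## C PROOFS OF THEOREM 2 AND COROLLARY 3

All matrices in C.1 and C.2 are restricted to the range of $A$, which contains the data. Its dimension is $d_0=\min(d,Km)$.

### C.1 PERTURBATION WITHOUT AN EIGENGAP

Work in an eigenbasis $(\mathbf e_i)$ of $A$. Let $\tau=(\lambda_m+\lambda_{m+1})/2$. For $\delta>0$ put
$$a_i=|\lambda_i-\tau|+\delta,\qquad\Lambda=\operatorname{diag}(a_i),\qquad\Xi=\sum_ia_i^{-1}.$$

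**Lemma 8.** *Let $\Delta$ be symmetric with $\|\Delta\|\le\delta$. Let $Q$ be the top projector of $A+\Delta$, and let $D=Q-P$. For symmetric $B$, define the symmetric matrix $Y$ by $Y_{ij}=B_{ij}/(a_i+a_j)$ for $i\le m<j$, with zero diagonal blocks. Put $\Upsilon=\|\Lambda^{-1/2}B\Lambda^{-1/2}\|_F$. Then*
$$\|Y\|_F\le\Upsilon/2,\qquad\|D\|_F\le4\sqrt{\delta\Xi},\qquad|\langle B,D\rangle-\langle Y,\Delta\rangle|\le40\,\Upsilon\delta^{3/2}\Xi^{1/2}.$$

*Proof.* The first bound follows from $a_i+a_j\ge2\sqrt{a_ia_j}$. For the others we use a Sylvester equation, as in Davis & Kahan (1970).

Let $X=(I-Q)P$, and let $J$ be the restriction of $(\tau+2\delta)I-A-\Delta$ to the range of $I-Q$. Weyl's inequality gives $J\succeq\delta I$. Moreover,
$$JX+X\Lambda=F:=(I-Q)(3\delta I-\Delta)P,\qquad\|F\|\le4\delta .$$
Thus $X=\int_0^\infty e^{-tJ}Fe^{-t\Lambda}\,dt$. It follows that $\|X\mathbf e_i\|\le4\delta/a_i$ and
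$$\|X\Lambda^{1/2}\|\le4\delta\int_0^\infty e^{-t\delta}(2et)^{-1/2}\,dt\le4\sqrt\delta .$$
The same bounds hold for $X'=Q(I-P)$. Since $D=X'-X$,
$$\|D\Lambda^{1/2}\|\le8\sqrt\delta,\qquad\sqrt\delta\,\|D\|_F\le\|D\Lambda^{1/2}\|_F\le4\delta\sqrt\Xi .\tag{7}$$

The diagonal blocks of $D$ equal those of $D^2$, up to sign. By (7), they contribute at most
$$\Upsilon\|\Lambda^{1/2}D^2\Lambda^{1/2}\|_F\le32\,\Upsilon\delta^{3/2}\Xi^{1/2}$$
to $\langle B,D\rangle$. For $i\le m<j$, the identity $[A+\Delta,Q]=0$ gives
$$(a_i+a_j)D_{ij}=\Delta_{ij}+([D,\Delta]+2\delta D)_{ij}.$$
The off-diagonal blocks therefore contribute $\langle Y,\Delta\rangle$, with error at most $4\delta\|Y\|_F\|D\|_F\le8\Upsilon\delta^{3/2}\Xi^{1/2}$. $\square$

### C.2 PROOF OF THEOREM 2(i)

Estimates on the bases below hold in probability. Passing to almost surely convergent subsequences lets us apply Appendix A conditionally on the bases. By (F1) and Gaussian moment calculations, Assumption 1(ii) holds and $V=I$. Put $\varepsilon=\sqrt{m/d}$ and $\delta=m^{-1/2}\log m$.

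**Eigenvalues.** We use the following consequence of eigenvalue rigidity (Bloemendal et al., 2014, Theorem 2.10). Let $X$ be $d\times d'$ with independent $\mathcal N(0,(dd')^{-1/2})$ entries and $\log d\asymp\log d'$, and let $d_0=\min(d,d')$. Fix $c'>0$. With high probability, each of the largest $(1-c')d_0$ eigenvalues of $XX^\top$ is within $d_0^{-0.6}$ of its Marchenko–Pastur quantile.

On this range, the density of the nonzero eigenvalues is bounded uniformly in the aspect ratio. Here $d'=Km$ and $A=(\varepsilon/\sqrt K)XX^\top$. Taking $c'$ small, and using monotonicity for the remaining indices, gives $a_i\gtrsim\delta+\varepsilon|i-m|/m$. Hence
$$\Xi\lesssim(m/\varepsilon)\log m.\tag{8}$$
By (F1), also $a_i\lesssim\varepsilon$ and $\lambda_i\lesssim1$ for all $i\le d_0$. Applying (F1) to a subset of the columns gives $\lambda_i\gtrsim1$ for $i\le(1+c')m$.

**Eigenvectors.** The right singular vectors $o_i\in\mathbb R^{Km}$ of $[S_1,\dots,S_K]$ form a uniform frame, independent of the $\lambda_i$. Let $T_k$ be the projector onto the $k$-th block of coordinates, minus $I/K$. Then $B_k^\circ=B_k-A$ has entries
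$$(B_k^\circ)_{ij}=K\sqrt{\lambda_i\lambda_j}\;o_i^\top T_ko_j .$$
Since $T_k$ is traceless, (F3) gives
$$\max_{i,j}|(B_k^\circ)_{ij}|\lesssim m^{-1/2}\log m.\tag{9}$$
Let $Y_k$ be the matrix of Lemma 8 for $B_k^\circ$. By (8) and (9), $\Upsilon\lesssim(\sqrt m/\varepsilon)\log^2m$.

For fixed $u\in\mathbb R^K$ let $T=\sum_ku_kT_k$. Then
$$\sum_{k,l}u_ku_l\langle Y_k,B_l\rangle=2K^2\sum_{i\le m<j}\frac{\lambda_i\lambda_j}{a_i+a_j}(o_i^\top To_j)^2.\tag{10}$$
For $i\ne j$ we have $\mathbb E(o_i^\top To_j)^2=\|T\|_F^2/((Km-1)(Km+2))$. Given the eigenvalues, the mean of (10) is thus $m\sigma\,u^\top(I-\mathbf 1\mathbf 1^\top/K)u$, where
$$\sigma=\frac{2K^2}{(Km-1)(Km+2)}\sum_{i\le m<j}\frac{\lambda_i\lambda_j}{a_i+a_j}\gtrsim\frac1\varepsilon .$$
The square root of (10) is $O(\delta^{-1/2})$-Lipschitz in the frame and is invariant under sign changes. By (F3), its variance is $O(1/(\delta m))=o(1)$. Polarization now gives $M=I-\mathbf 1\mathbf 1^\top/K$, so $\Gamma=M/K^2$.

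**The second selection.** Here $s\asymp\sigma\sqrt m\gtrsim\sqrt d$. Condition (a) of Lemma 7 follows from the bound on $\Upsilon$. By Lemma 6, $\|\Delta_r\|\le\delta$ with high probability. Lemma 8 then gives
$$\|D_r\|_F\lesssim d^{1/4}\log m,\qquad|\langle B_k^\circ,D_r\rangle-\langle Y_k,\Delta_r\rangle|\lesssim\sqrt d\,(d/m^2)^{1/4}\log^4m.\tag{11}$$
Optimality of $P$ and $Q_r$ gives $0\le-\langle A,D_r\rangle\le\langle\Delta_r,D_r\rangle=O_P(\|D_r\|_F)$. Conditions (b) and (c) follow. Lemma 7 thus gives recovery on an event of limiting probability $p(K,R)$.

**Collisions persist.** For nonempty $\mathcal T\subseteq[K]$, let $A_{\mathcal T}$ be the average of the $B_k$ with $k\in\mathcal T$. Let $P_{\mathcal T}$ be its top projector, and put $f(\mathcal T)=\langle A_{\mathcal T},P_{\mathcal T}\rangle$. The preceding estimates hold simultaneously for all $\mathcal T$ with $|\mathcal T|\ge2$. We claim:

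1. If $k\in\mathcal T$, then $\langle B_k,P_{\mathcal T}\rangle=f(\mathcal T)+o(m)$.
2. If $k\notin\mathcal T$, then $\langle B_k,P_{\mathcal T}\rangle=m^2/d+o(m)\le f([K])+o(m)$.
3. If $\mathcal T\subsetneq\mathcal T'$, then $f(\mathcal T)\ge f(\mathcal T')+\Omega(m)$.

Claim 1 follows from (9). Claim 2 follows from independence and $f([K])\ge(m/d)\operatorname{tr}A$.

For claim 3, put $G=(I-P_{\mathcal T'})A_{\mathcal T}P_{\mathcal T'}$. The calculation (10) for $\mathcal T'$, without the denominators, gives $\|G\|_F^2\gtrsim m$. Rotating $P_{\mathcal T'}$ by $\exp(t(G-G^\top))$ increases its inner product with $A_{\mathcal T}$ by at least $(2t-O(t^2))\|G\|_F^2$. Choose a small constant $t$ and use claim 1.

The second selection partitions $[K]$ into parts, one for each selected subspace. There are at least two parts, by the argument for Theorem 1(iii). The empirical covariance of a part $\mathcal T$ is within $O(\sqrt{m/n})\le\delta$ of $A_{\mathcal T}$, except with probability $e^{-\Omega(m)}$. By Lemma 8, its updated projector is within $o(\sqrt m)$ of $P_{\mathcal T}$ in Frobenius norm. For a singleton part they are equal. By (11), the unused projectors are within $o(\sqrt m)$ of $P_{[K]}$.

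Claims 1–3 show that each group prefers its own projector by $\Omega(m)$ in mean score. By (F2), the next batch reproduces the same partition, except with superpolynomially small probability. This therefore continues for $m^C$ iterations. Finally, $f(\{k\})=m+o(m)$. By claims 1 and 3, any group in a part of size at least two has loss $\Omega(m)$. $\square$

### C.3 PROOF OF THEOREM 2(ii)

The lower bound follows from (6) with $\rho=0$.

For the converse we may assume $K\le R\le K^2$. Write $Z_{kr}=\gamma_{kr}-K^{-1}\sum_l\gamma_{lr}$ with independent standard Gaussians $\gamma_{kr}$. The row maximizers of $\gamma$ are independent and uniform. Two of them coincide with probability at least $1-e^{-K(K-1)/(2R)}\to1$.

Take the first such pair. The gaps between the two largest entries of each row are independent of the maximizers, and they are of order $(\log R)^{-1/2}$ in probability. The subtracted column means are uniformly $O_P(\sqrt{\log R/K})$, which is of smaller order. Hence this pair also collides in $Z$ with probability tending to one. $\square$

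### C.4 PROOF OF THEOREM 2(iii)

By (F1), $[S_1,\dots,S_K]$ is within $o(m^{-1/2})$ in operator norm of a matrix with orthonormal columns and the same range. Thus $\|B_k-P_k\|=o(m^{-1/2})$ for mutually orthogonal projectors $P_k$ that sum to the identity on this range. By (2), $Q_r$ is the top projector on this range of $X_r+E_r'$, where $\|E_r'\|_F=o_P(\sqrt m)$ and
$$X_r=b\sum_k\Big((g_{kr}-\bar g_k)P_k+\frac2{\sqrt m}P_k\widehat H_rP_k\Big).$$
By (F1), the compression of an initial projector to the range of $P_k$ has spectrum in $[0,(4+o(1))m/d]$. Hence $\|2m^{-1/2}P_k\widehat H_rP_k\|\le4\sqrt2+o(1)<6$.

Suppose that all $|\bar g_l|\le1$, and that $g_{kr}\ge15+\max_{l\ne k}g_{lr}$. Then $P_k$ is the top projector of $X_r$, with eigengap at least $b$. Therefore
$$\tfrac b2\|Q_r-P_k\|_F^2\le\langle X_r,P_k-Q_r\rangle\le\langle E_r',Q_r-P_k\rangle,$$
and so $\|Q_r-P_k\|_F=o_P(\sqrt m)$.

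In the limit, the $g_{kr}$ are independent standard Gaussians. The condition on the $\bar g_l$ then fails with probability at most $K/R$. The condition on $g_{kr}$ holds, independently over $r$, with probability at least
$$\tfrac12\Pr\big(\mathcal N(0,1)\ge15+\sqrt{2\log2K}\big)\ge K^{-1}e^{-C_0\sqrt{\log K}} .$$
Outside an event of the probability stated in the theorem, every group thus has such an index $r$.

By (F2), tasks of group $k$ in the second batch then select only projectors with $\langle B_k,Q_r\rangle\ge m-o(m)$. For $k\ne l$ we have $\langle B_k+B_l,Q_r\rangle\le m+o(m)$, so no projector receives two groups. Some projector receives at least $n/(2KR)\ge m$ tasks of group $k$, and these span $\mathbb S_k$ almost surely. $\square$

### C.5 PROOF OF COROLLARY 3

Condition on bases for which the estimates of C.2 hold for all subsets of $[K]$. Suppose that the task distribution at a node is within superpolynomially small total variation distance of the uniform mixture on $\mathcal T$.

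If $|\mathcal T|=1$, the node outputs the correct subspace. Otherwise its batch spans more than $m$ dimensions, and C.2 applies with $R=2$. By the proof of Lemma 7, with high probability each group is routed to one child, apart from a superpolynomially small fraction of its tasks. By the argument for Theorem 1(iii), both children receive a group.

The hypothesis therefore passes to two nonempty proper subsets of $\mathcal T$. Induction gives $K$ correct leaves and $K-1$ splits. $\square$
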